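# Sample principal components, independence test and prediction for functional linear models with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $Y=\langle\Theta,X\rangle+b+\varepsilon$, where $X$ is a Gaussian element of a separable Hilbert space and $\varepsilon$ is an independent Gaussian error. The usual tests of $H_0:\Theta=0$ are built on the sample principal components of $X$. We determine how the signal is spread over these components for every covariance operator, every slope and every sample size. The answer is an explicit two-sided bound with absolute constants. It has no logarithmic factors and needs no condition on the gaps, decay or number of the eigenvalues. Two optimality results follow for procedures that do not know the eigenfunctions: the sample size needed to detect a given slope at any significance level, and the largest attainable out-of-sample $R^2$. The second, and the first when the error variance is unknown, carry an explicit remainder, which is of order $n^{-2}$ for bounded slopes.

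## 1. Introduction

Much of the inference in *Functional Data Analysis* rests on *Functional Principal Components Analysis* (FPCA). This work concerns its use in the *functional linear model with scalar response*. Let $(\mathcal H,\langle\cdot,\cdot\rangle)$ be a separable Hilbert space, and let $\{(X_k,Y_k)\}_{k=1}^n$ be a random sample from
$$Y=\langle\Theta,X\rangle+b+\varepsilon. \tag{1}$$
Here $X$ is Gaussian with covariance operator $\Gamma$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Gamma$, with eigenfunctions $v_j$. Their empirical versions are $(\hat\lambda_i,\hat v_i)$.

González-Manteiga, González-Rodríguez, Martínez-Calvo, and García-Portugués (2012) compared three statistics for $H_0:\Theta=0$, one of them due to Cardot, Ferraty, Mas, and Sarda (2003). They found that power depends strongly on the statistic and on the number $k_n$ of components, and they left the choice of $k_n$ open. All three statistics are based on weighted sums of squares of the coordinates of the response vector along the sample components. Given the curves, and in units of $\sigma$, these coordinates are independent $\mathcal N(a_i,1)$ variables, where
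$$a_i=\sqrt{n\hat\lambda_i}\,\langle\Theta,\hat v_i\rangle/\sigma .$$
Behind the choice of a test there is thus a more basic question: how is the signal distributed among the $a_i$? We answer it without restricting the spectrum.

Put $\beta_j=\sqrt{\lambda_j}\langle\Theta,v_j\rangle/\sigma$. For $s>0$, define $\eta_j(s)>0$ and $J(s)$ by
$$\sum_l\frac{\lambda_l^2}{(\lambda_l-\lambda_j)^2+\eta_j(s)^2}=s,\qquad
J(s)=\sum_{j,l}\beta_j^2\beta_l^2\left(1+\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2+\eta_j(s)^2+\eta_l(s)^2}\right). \tag{2}$$
The total signal is always $E\sum_ia_i^2=n\|\beta\|^2$, so $\sum_ia_i^4$ measures its concentration. Theorem 1 states that, with absolute constants,
$$c\,nJ(cn)\le E\sum_ia_i^4\le C\,nJ(Cn).$$
In particular, the $j$th population component is spread over about $\min(n,n\eta_j^2/\lambda_j^2)$ sample components. Theorems 2 and 3 show that a truncated form of $J$ governs the best possible test and the best possible predictor.

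Two lines of work describe sample components. Perturbation theory (see Hall and Hosseini-Nasab (2006), Koltchinskii and Lounici (2016), and Jirak and Wahl (2023)) treats eigenspaces that can be estimated. For polynomial decay, the condition in the last paper amounts to $j\log j\ll\sqrt n$. Random matrix theory also treats components that mix. Ledoit and Péché (2011) found the limiting overlaps when the dimension is proportional to $n$, and the kernel in (2) is modelled on their formula. Local versions are due to Bloemendal, Knowles, Yau, and Yin (2016), Knowles and Yin (2017), Ding, Li, and Yang (2024), and Ma and Misiakiewicz (2026). These assume some regularity of the spectrum, and their delocalization bounds lose factors $n^\epsilon$. See also Cheng (2026) for dimension-free laws applied to spectral filters, and von Soosten and Warzel (2019) and Benigni (2020) for additive deformations. We know of no earlier two-sided bound that holds for every spectrum.

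Regarding the test, Hilgert, Mas, and Verzelen (2013) and Lei (2014) obtained minimax rates over smoothness classes under conditions on the eigenvalues. Robinson and Latimer (2025) optimized power within a class of shrinkage Hotelling tests, for regular spectra in proportional dimension. Our bounds concern each pair $(\Gamma,\Theta)$ separately, in the spirit of Valiant and Valiant (2017).

Section 2 contains the theory for sample components. Section 3 treats the test, its bootstrap calibration, and prediction. Examples are given in Section 4 and some comments in Section 5.

## 2. Non-asymptotic theory for sample components

### 2.1. Some background

We take $b=0$ and $E(X)=0$. For FPCA and for testing, the general case reduces to this one with $n-1$ observations, by passing to orthonormal contrasts. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

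The vectors $\xi_j=(\langle X_k,v_j\rangle/\sqrt{\lambda_j})_{k\le n}$ are independent and standard normal in $\mathbb R^n$. The Gram matrix and the signal vector are
$$K=(\langle X_k,X_l\rangle)_{k,l}=\sum_j\lambda_j\xi_j\xi_j^T,\qquad f=\sum_j\beta_j\xi_j .$$
The matrix $K$ has eigenvalues $\mu_i=n\hat\lambda_i$ and orthonormal eigenvectors $u_i$, and $a_i^2=\langle f,u_i\rangle^2$. Its positive eigenvalues are almost surely simple.

Let $\varrho$ be the hyperbolic distance on the upper half-plane $\mathbb C^+$. Writing $z=x+\mathrm iy$, the length element is $|dz|/y$ and the area element is $dV=dx\,dy/y^2$. Lebesgue measure is written $d^2\zeta$. Two classical facts will be used without further mention.

- Holomorphic self-maps of $\mathbb C^+$ do not increase $\varrho$ (Schwarz–Pick).
- If $w$ moves a hyperbolic distance $t$, every positive harmonic function of $w$ changes by a factor of at most $e^t$ (Harnack). Hence so do $\Im w$ and $|w-\lambda|$ for real $\lambda$.

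For $z\in\mathbb C^+$, set
$$G=(K-z)^{-1},\quad m=\operatorname{tr}G,\quad\hat\zeta=-\frac1m,\quad M=y\,\Im m=\sum_i\frac{y^2}{|\mu_i-z|^2}=\frac{y\,\Im\hat\zeta}{|\hat\zeta|^2}.$$
Since $\|G\|_F^2=\Im m/y$ and $|m|^2\le n\|G\|_F^2$, we have $\Im\hat\zeta\ge y/n$.

Let $G_j,m_j,M_j$ be the same quantities for $K_j=K-\lambda_j\xi_j\xi_j^T$. Put $q_j=\xi_j^TG_j\xi_j$, $g_j=\xi_j^TG\xi_j$ and $\varrho_j=\varrho(q_j,m)$. The Sherman–Morrison formula gives $|m-m_j|\le1/y$ and $g_j=q_j/(1+\lambda_jq_j)$. As $m/(1+\lambda_jm)=1/(\lambda_j-\hat\zeta)$, it follows that
$$e^{-\varrho_j}\le\frac{\Im g_j}{\Im\hat\zeta/|\lambda_j-\hat\zeta|^2}\le e^{\varrho_j}. \tag{3}$$

### 2.2. Resolution of the spectrum

Define
$$h(\zeta)=\sum_l\frac{\lambda_l^2}{|\lambda_l-\zeta|^2},\qquad\mathcal D(s)=\{\zeta\in\mathbb C^+:h(\zeta)\le s\},\qquad\kappa(s)=\inf\{v>0:h(\mathrm iv)\le s\}.$$
Such domains are familiar from the analysis of limiting spectra (see Silverstein and Choi (1995), and Biane (1997)). At most $2s$ eigenvalues exceed $\kappa(s)$, and $\kappa(s)\le\operatorname{tr}\Gamma/(2s)$.

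If $\lambda\notin(|\zeta|/2,2|\zeta|)$, then $|\lambda-\zeta|^2\ge(\lambda^2+|\zeta|^2)/5$. Consequently,
$$h(\zeta)\le5s+\sum_{|\zeta|/2<\lambda_l<2|\zeta|}\frac{\lambda_l^2}{|\lambda_l-\zeta|^2}\qquad\text{whenever }|\zeta|\ge2\kappa(s). \tag{4}$$

Fix $s$, and let $r_j$ be the Euclidean distance from $\lambda_j$ to $\mathcal D(s)$. Then
$$|r_j-r_l|\le|\lambda_j-\lambda_l|,\qquad r_j\ge\lambda_j/\sqrt s,\qquad\eta_j(2s)\le r_j\le\eta_j(s).$$
The bound involving $\eta_j(2s)$ follows from $h(\lambda_j+\mathrm i|\zeta-\lambda_j|)\le2h(\zeta)$.

We now partition the indices into *cells of level $s$*. Going through $j=1,2,\dots$, declare $j$ a centre if $[\lambda_j-r_j/8,\lambda_j+r_j/8]$ is disjoint from the intervals of all earlier centres. Otherwise attach $j$ to an earlier centre whose interval it meets. For a cell $A$, let $\lambda_A,r_A$ be the values at its centre, and put
$$e_A=r_A^2/\lambda_A^2,\qquad\beta_A^2=\sum_{j\in A}\beta_j^2 .$$
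Every $j\in A$ satisfies $|\lambda_j-\lambda_A|\le2r_A/7$, so $5/7\le r_j/r_A\le9/7$. Since $h(\lambda_A+\mathrm ir_A)\le2s$, also $\sum_{j\in A}\lambda_j^2\le3sr_A^2$.

**Lemma 1.**

1. *For $t_j\ge0$, let $t_A=\sum_{j\in A}t_j$ and $Q_s=\sum_{j,l}t_jt_l/\{(\lambda_j-\lambda_l)^2+\eta_j(s)^2+\eta_l(s)^2\}$. Then*
$$Q_s+\int_{\mathcal D(s)}\Big(\sum_j\frac{t_j}{|\lambda_j-\zeta|^2}\Big)^2d^2\zeta\le C\sum_A\frac{t_A^2}{r_A^2},\qquad\sum_A\frac{t_A^2}{r_A^2}\le4Q_{2s}.$$
2. *If $s\ge10s_0$ and $L\ge1$, the integral of $|\zeta|^{-2}$ over $\{|\zeta|\ge2\kappa(s_0),\ s\le h(\zeta)\le Ls\}$ is at most $CLs_0/s$.*

*Proof.* The second inequality in item 1 is obtained by keeping only the pairs $j,l$ in a common cell.

For the first, let $D_{jl}=|\lambda_j-\lambda_l|+r_j+r_l$. If $\zeta\in\mathcal D(s)$ and $t=|\zeta-\lambda_j|\le|\zeta-\lambda_l|$, then $t\ge r_j$ and $|\zeta-\lambda_l|^2\ge t^{1/4}(D_{jl}/4)^{7/4}$. Polar coordinates and symmetry in $j,l$ give
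$$\int_{\mathcal D(s)}\frac{d^2\zeta}{|\lambda_j-\zeta|^2|\lambda_l-\zeta|^2}\le CD_{jl}^{-3/2}(r_jr_l)^{-1/4}.$$
The kernel of $Q_s$ obeys the same bound. Let $\tau_A=t_A/r_A$, and let $D_{AB}$ be the value of $D$ at the centres. The left side of the first inequality is then at most
$$C\sum_{A,B}\tau_A\tau_B\frac{(r_Ar_B)^{3/4}}{D_{AB}^{3/2}}\le C\sum_A\tau_A^2\,r_A^{1/4}\sum_B\frac{r_B}{D_{AB}^{5/4}}.$$
Here we used $2\tau_A\tau_B\le\tau_A^2\sqrt{r_B/r_A}+\tau_B^2\sqrt{r_A/r_B}$ and $r_B\le D_{AB}$. The intervals of the centres are disjoint, so the inner sum is at most $4\int(|x-\lambda_A|+r_A)^{-5/4}dx=32r_A^{-1/4}$.

For item 2, take $t_l=\lambda_l\mathbf 1\{\lambda_l>\kappa(s_0)\}$. On the region of integration, (4) gives $|\zeta|^{-1}\le(4/s)\sum_lt_l/|\lambda_l-\zeta|^2$. For cells of level $Ls$, Cauchy–Schwarz gives $t_A^2\le3Lsr_A^2\,\#\{l\in A:t_l>0\}$. Thus $\sum_At_A^2/r_A^2\le6Lss_0$, and item 1 applies. $\square$

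Let $J_S(s)$ be the sum in (2) restricted to $j,l\in S$. If $S$ is a union of cells, item 1 with $t_j=\lambda_j\beta_j^2\mathbf 1\{j\in S\}$ yields
$$J_S(s)\le C\|\beta\|^4+C\sum_{A\subset S,\ e_A\le1}\beta_A^4/e_A. \tag{5}$$

### 2.3. Resolvent estimates

We never compare $m$ with a deterministic limit at the scale of single eigenvalues, which is where regularity of the spectrum is normally needed. Instead, the random map $\hat\zeta$ serves as a change of variables.

For an upper semicontinuous $\phi\ge0$ on $\mathbb C^+$, let $\phi^{[t]}(\zeta)=\sup\{\phi(\zeta'):\varrho(\zeta,\zeta')\le t\}$. Similarly, $F^{[t]}$ is the closed hyperbolic $t$-neighbourhood of a set $F$. Put $K^{(2)}=\sum_j\lambda_j^2\xi_j\xi_j^T$ and $W_k=\Im(-1/G_{kk})$. For a fixed $\vartheta\ge0$, define
$$R_j=1+\sqrt M\,(e^{\varrho_j}-1),\qquad R_k'=\sqrt M\,\Big(\frac{\vartheta\,\Im m}{W_k}-2\Big)_+\mathbf 1\{K^{(2)}\succeq\vartheta\,\mathrm{Id}\}.$$
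Note that $e^{\varrho_j}\le R_j$ when $M\ge1$.

**Lemma 2.** *For each fixed $z$, and for $R$ equal to any $R_j$ or $R_k'$,*
$$E\big[R^8\phi(\hat\zeta)\mathbf 1\{M\ge40\}\big]\le C\,E\big[\phi^{[1]}(\hat\zeta)\mathbf 1\{M\ge1\}\big].$$

*Proof.* The event $\{M\ge40\}$ is contained in $\{M_j\ge39\}$. On the latter, $1\le M\le2M_j$ and $\varrho(m,m_j)\le2/M_j\le1/2$. Hence
$$\phi(\hat\zeta)\le\phi^{[1/2]}(-1/m_j)\le\phi^{[1]}(\hat\zeta).$$
The middle term depends only on $K_j$. So it suffices to bound $E(R_j^8\mid K_j)$ on $\{M_j\ge39\}$.

Given $K_j$, with eigenvalues $\nu_k$, we have $q_j=\sum_kN_k^2/(\nu_k-z)$ with independent standard normal $N_k$. As $\sum_k|\nu_k-z|^{-2}=(\Im m_j)^2/M_j$, every fixed moment of $\sqrt{M_j}\,|q_j-m_j|/\Im m_j$ is bounded.

Moreover, $S=\Im q_j/\Im m_j$ is a convex combination of the $N_k^2$ with weights at most $1/39$. Therefore $Ee^{-tS}\le(1+2t/39)^{-39/2}$, and $ES^{-16}\le C$. The bound for $R_j$ now follows from Cauchy–Schwarz and the inequality $e^{\varrho(w,w')}-1\le d+d^2$, where $d=|w-w'|/\sqrt{\Im w\,\Im w'}$.

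For $R_k'$, condition on all curves except $X_k$. Let $G'$ be the resolvent of $K$ with row and column $k$ removed, and let $m'=\operatorname{tr}G'$. Schur's formula gives $|m-m'|\le1/y$ and $W_k\ge w^T(\Im G')w$, where $w=(K_{kl})_{l\ne k}$. The vector $w$ is conditionally centred Gaussian, and its covariance is the corresponding minor of $K^{(2)}$. If that minor is $\succeq\vartheta\,\mathrm{Id}$, Anderson's inequality shows that $W_k$ is stochastically larger than $\vartheta\,\Im m'\,S$, with $S$ as above for $G'$. Since $\Im m\le2\Im m'$ and $(1/S-1)_+\le|S-1|/S$, the same moment bounds apply. $\square$

The next lemma is deterministic. It is a form of spectral averaging.

**Lemma 3.** *For all $\zeta\in\mathbb C^+$ and $y,t>0$,*
$$\operatorname{Leb}\{x:\varrho(\hat\zeta(x+\mathrm iy),\zeta)\le t\}\le\pi e^tn\,\Im\zeta. \tag{6}$$
*In addition, $\int_{\{M\ge1\}}\phi(\hat\zeta(z))\,dV(z)\le Cn\int\phi^{[1]}(\zeta)|\zeta|^{-2}d^2\zeta$.*

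*Proof.* The function $F(z)=1/(\Re\zeta-\hat\zeta(z))$ maps $\mathbb C^+$ into itself and behaves like $-n/z$ at infinity. It is thus the Stieltjes transform of a measure of mass $n$, and $\int\Im F(x+\mathrm iy)\,dx=\pi n$. On the set in (6) we have $\Im F\ge e^{-t}/\Im\zeta$, which proves (6).

If $M\ge1$ and $\varrho(\hat\zeta,\zeta)\le1$, then $y\ge1/\Im m\ge|\zeta|^2/(e\,\Im\zeta)$. By (6), such points $z$ have hyperbolic area at most $Cn(\Im\zeta)^2/|\zeta|^2$. Now apply Fubini's Theorem to $\phi(w)\le C\int\mathbf 1\{\varrho(w,\zeta)\le1\}\phi^{[1]}(\zeta)\,dV(\zeta)$. $\square$

Together, Lemmas 2 and 3 give
$$E\int_{\{M\ge40\}}R^8\phi(\hat\zeta)\,dV\le Cn\int\phi^{[2]}(\zeta)\,|\zeta|^{-2}d^2\zeta. \tag{7}$$

We also need to locate each cell in the sample spectrum. Let $z_A\in\mathbb C^+$ be the solution of $\hat\zeta(z)=\lambda_A+\mathrm ir_A$ with the largest imaginary part, ties being broken by the real part. Define the window
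$$\varphi_A(\mu)=(\Im z_A)^2/|\mu-z_A|^2\in[0,1].$$
It depends on the data only through the sample eigenvalues.

**Lemma 4.** *There are absolute constants $C_*\ge4$ and $c_1\in(0,1)$ with the following property. Let $s\le n/C_*$, let $\mathcal A$ be a set of cells of level $s$ with $e_A\le1$, and let $\gamma_A\ge0$. Then the matrix*
$$\Phi=\sum_i\max_{A\in\mathcal A}\{\gamma_A\varphi_A(\mu_i)\}\,u_iu_i^T \tag{8}$$
*satisfies $\operatorname{tr}\Phi\le n\sum\gamma_Ae_A$, $\ \|\Phi\|_F^2\le n\sum\gamma_A^2e_A$, and*
$$P\Big(f^T\Phi f\ge c_1n\sum\gamma_A\beta_A^2\Big)\ge c_1 .$$

*Proof.* Since $\Im z_A\le nr_A$, we have $\sum_i\varphi_A(\mu_i)=M(z_A)\le ne_A$. This proves the first two bounds.

Fix $A$, and write $\lambda=\lambda_A$ and $r=r_A\le\lambda$. Recall that $h(\lambda+\mathrm iv)\le2s$ for $v\ge r$, and that $nr^2/\lambda^2\ge C_*$. Let $y_*(v)$ be the largest imaginary part of a solution of $\hat\zeta(z)=\lambda+\mathrm iv$. These solutions are the non-real roots of $p-(\lambda+\mathrm iv)p'$, where $p$ is the characteristic polynomial of $K$. Hence $y_*$ is continuous. We first show that $y_*(r)\ge nr/2$ with probability at least $3/4$.

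*Step 1: the height $v=\lambda$.* From $h(\lambda+\mathrm i\lambda)\le2s$, at most $4s$ eigenvalues exceed $\lambda$, and $\sum_{\lambda_j\le\lambda}\lambda_j^2\le4s\lambda^2$. Let $K^-=\sum_{\lambda_j\le\lambda}\lambda_j\xi_j\xi_j^T$ and $\tau=\sum_{\lambda_j\le\lambda}\lambda_j$. Then $E\|K^--\tau\,\mathrm{Id}\|_F^2\le8n^2s\lambda^2$. With probability at least $7/8$, all $z=\tau+nw$ with $\Im w\ge\lambda/2$ therefore satisfy
$$\Big|m(z)+\frac1w\Big|\le\frac{4s}y+\frac{\sqrt n\,\|K^--\tau\,\mathrm{Id}\|_F}{y^2}\le\frac C{\lambda\sqrt{C_*}}.$$
Put $\zeta_0=\lambda+\mathrm i\lambda$. On the circle $|w-\zeta_0|=\lambda/4$ we have $|1/w-1/\zeta_0|\ge1/(10\lambda)$. For large $C_*$, Rouché's Theorem gives $y_*(\lambda)>n\lambda/2$.

*Step 2: descent to $v=r$.* Define
$$\zeta(z)=\lambda+2\mathrm iy/n,\qquad\chi(z)=\big(1-2\varrho(\hat\zeta(z),\zeta(z))\big)_+.$$
Suppose that $y_*(\lambda)>n\lambda/2$ but $y_*(r)<nr/2$. Then $\hat\zeta(z)=\zeta(z)$ at some point with $nr/2\le y\le n\lambda/2$, and $\chi\ge1/2$ within hyperbolic distance $1/8$ of that point. The probability of this event is therefore at most
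$$C\int_{nr/3\le y\le n\lambda}E\chi^2\,dV. \tag{9}$$

Fix $z$ in this strip, and let $\bar M=y^2/(n\lambda^2)\ge C_*/9$. On $\{\chi>0\}$ we have $M\asymp\bar M$, $\|G\|_F^2\asymp1/(n\lambda^2)$ and $h(\hat\zeta)\le Cs$. There the traceless part $G^\circ=G-(m/n)\mathrm{Id}$ satisfies
$$\|G^\circ\|_F^2=\|G\|_F^2\Big(1-\frac y{n\,\Im\hat\zeta}\Big)\ge\frac16\|G\|_F^2.$$
The law of $K$ is invariant under orthogonal conjugation, so $E(\chi G^\circ)=0$. The Gaussian Poincaré inequality in the variables $(\xi_j)$ gives
$$E\,\chi^2\|G^\circ\|_F^2\le2E\,\chi^2\|\nabla G\|^2+2E\,|\nabla\chi|^2\|G\|_F^2.$$

Let $U=\sum_j\lambda_j^2|G\xi_j|^2=\sum_j\lambda_j^2\,\Im g_j/y$. Differentiating the resolvent gives $\|\nabla G\|^2\le4U\|G\|_F^2$ and $|\nabla m|^2\le4U/y^2$. Hence $|\nabla\chi|^2\le16UM^{-2}\mathbf 1\{\chi>0\}$. By (3), on $\{\chi>0\}$,
$$U\le\frac C{C_*}\sum_j\pi_j\Big(1+\frac{R_j}{\sqrt M}\Big),$$
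where the $\pi_j\propto\lambda_j^2/|\lambda_j-\zeta(z)|^2$ are deterministic probability weights. Using Lemma 2, we obtain
$$E\chi^2\le\frac C{C_*}E\chi^2+C\bar M^{-1/2}P\big(\varrho(\hat\zeta,\zeta(z))\le2\big).$$
For large $C_*$ the first term is absorbed, and (6) gives $\int E\chi^2dx\le Cy\bar M^{-1/2}$. So (9) is at most $C/\sqrt{C_*}\le1/8$, which proves the claim about $y_*(r)$.

*Step 3: mass in the window.* Let $j\in A$, and suppose $\Im z_A\ge nr/2$. For $\varrho(z,z_A)\le1$, inequality (3) gives
$$\xi_j^T\varphi_A(K)\xi_j=\Im z_A\,\Im g_j(z_A)\ge e^{-2}y\,\Im g_j(z)\ge cn/R_j(z).$$
Averaging over this ball,
$$\frac n{\xi_j^T\varphi_A(K)\xi_j}\le C\int_{y\ge nr/6}R_j\,\mathbf 1\{\varrho(\hat\zeta,\lambda+\mathrm ir)\le1\}\,dV.$$
Here $M\ge cC_*\ge40$ wherever the integrand is non-zero. By Lemma 2 and (6), the right side has bounded expectation. Markov's inequality gives $P(\xi_j^T\varphi_A(K)\xi_j\ge cn)\ge1/2$.

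A weighted average of the indicators of these events is at least $1/4$ with probability at least $1/3$. In that case
$$\sum_j\beta_j^2\,\xi_j^T\Phi\xi_j\ge cn\sum_A\gamma_A\beta_A^2 .$$
Independent sign changes of the $\xi_j$ preserve their law and leave $\Phi$ fixed. Over these signs, $f^T\Phi f$ has the left side as its mean, and its second moment is at most three times its squared mean. The Paley–Zygmund inequality finishes the proof. $\square$

### 2.4. Spreading of the signal

**Theorem 1.** *There are absolute constants $c,C$ such that, for every $\Gamma$, $\Theta$, $\sigma>0$ and $n\ge1$,*
$$c\,nJ(cn)\le E\sum_ia_i^4\le C\,nJ(Cn).$$

*Proof.* **Lower bound.** First, $E\sum a_i^4\ge E|f|^4/n\ge n\|\beta\|^4$. Next, apply Lemma 4 with $s=n/C_*$, all cells with $e_A\le1$, and $\gamma_A=\beta_A^2/e_A$. Since $(f^T\Phi f)^2\le\|\Phi\|_F^2\sum a_i^4$, we get $E\sum a_i^4\ge cn\sum_{e_A\le1}\beta_A^4/e_A$. Now use (5).

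**Upper bound.** Let $O_{ij}=\langle\xi_j,u_i\rangle^2$ and $p_i=\sum_j\beta_j^2O_{ij}$. Sign changes of the $\xi_j$ give $E\sum a_i^4\le3E\sum p_i^2$. Indices with $\mu_i=0$ have $p_i=0$ and are ignored. The variable $\sum_ip_i=\sum_j\beta_j^2|\xi_j|^2$ has $L^4$ norm at most $Cn\|\beta\|^2$. We may therefore assume $n>820$, and we may discard an event of probability $Ce^{-n/2}$.

Let $s_0=C_0n$ with $C_0$ a large absolute constant, and put $\kappa=\kappa(s_0)$ and $\vartheta=s_0\kappa^2/2$. We work on the event
$$\Big\|\sum_{\lambda_l>\kappa}\xi_l\xi_l^T\Big\|\le9s_0,\qquad K^{(2)}\succeq\vartheta\,\mathrm{Id}. \tag{10}$$
Its complement may be discarded. Indeed, the first condition is the usual norm bound for a Gaussian matrix with at most $2s_0$ columns. For the second, take $t_j=\min(\lambda_j,\kappa)^2$, so that $\sum t_j\ge s_0\kappa^2$. Bernstein's inequality and a net of the sphere give, with probability at least $1-2e^{-n}$,
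$$\Big\|\sum t_j(\xi_j\xi_j^T-\mathrm{Id})\Big\|\le C\Big(\sqrt{n\textstyle\sum t_j^2}+n\kappa^2\Big)\le\tfrac12\sum t_j .$$

*Step 1: a point above each eigenvalue.* Let $s_1=5000s_0$ and
$$\mathcal E=\{\zeta\in\mathbb C^+:|\zeta|\ge50\kappa,\ h(\zeta)\le s_1\}.$$
Along $z=\mu_i+\mathrm iy$, the function $M$ increases from $1$ to $n$, and $\hat\zeta\in\mathcal E$ for large $y$. Let $z_i=\mu_i+\mathrm iy_i$ be the lowest point at which both $M\ge300$ and $\hat\zeta\in\mathcal E$. Call $i$ *regular* if $M(z_i)=300$. Otherwise $\hat\zeta(z_i)\in\partial\mathcal E$.

Let $B_i$ be the hyperbolic ball of radius $1$ about $z_i$. On $B_i$ we have $M\ge40$, $\hat\zeta\in\mathcal E^{[1]}$ and $y^2/|\mu_i-z|^2\ge e^{-4}$. Consequently, for all $z$, all $j$ and all numbers $x_i\ge0$,
$$\sum_{i:z\in B_i}O_{ij}\le e^4y\,\Im g_j(z),\qquad\sum_ix_i^2\le C\int\Big(\sum_{i:z\in B_i}x_i\Big)^2dV. \tag{11}$$
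Define $w_j(\zeta)=\beta_j^2\lambda_j|\zeta|/|\lambda_j-\zeta|^2$ and $w=\sum_jw_j$. These functions change by bounded factors over bounded hyperbolic distances. Since $\mathcal E^{[3]}\subset\mathcal D(e^6s_1)$, Lemma 1 gives
$$\int_{\mathcal E^{[3]}}w^2|\zeta|^{-2}d^2\zeta\le CJ(Cn). \tag{12}$$
For regular $i$, write $p_i=p_i'+p_i''$, where $p_i'$ collects the terms with $\lambda_j|q_j(z_i)|>1/3$.

*Step 2: the terms $p_i'$.* For such a pair $(i,j)$ and $z\in B_i$, we have $M\le300e^2$ and $1\le3e\lambda_j|q_j(z)|\le3eR_j\lambda_j/|\hat\zeta|$. By (3), (11) and Cauchy–Schwarz,
$$\Big(\sum_{i\text{ regular}:\,z\in B_i}p_i'\Big)^2\le C\Big(\sum_jR_j^2w_j(\hat\zeta)\Big)^2\le Cw(\hat\zeta)\sum_jw_j(\hat\zeta)R_j^4 .$$
Apply (7) to each $\phi=ww_j\mathbf 1_{\mathcal E^{[1]}}$ and sum over $j$. By (11) and (12), $E\sum p_i'^2\le CnJ(Cn)$.

*Step 3: the terms $p_i''$.* Fix $j$, and let $i$ be regular with $\lambda_j|q_j(z_i)|\le1/3$. Then $K_j$ has an eigenvalue $\nu$ with $|\nu-\mu_i|\le y_i$. Otherwise we would have $q_j(\mu_i)=-1/\lambda_j$ and $|q_j(\mu_i)-q_j(z_i)|\le\sqrt2\,\Im q_j(z_i)$, which is impossible.

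It follows that $M_j(\nu+\mathrm iy_i)\le301e<820$. Hence $y_i\le y_\nu$, where $y_\nu$ solves $M_j(\nu+\mathrm iy_\nu)=820$. Since $y\,\Im q_j$ increases with $y$,
$$O_{ij}\le y_i\,\Im g_j(z_i)\le\tfrac94\,y_i\,\Im q_j(z_i)\le7\,y_\nu\,\Im q_j(\nu+\mathrm iy_\nu).$$
The point $\nu+\mathrm iy_\nu$ depends only on $K_j$, so the right side has bounded second moment given $K_j$. There are at most $n$ values of $\nu$, and each serves at most $2M(\nu+\mathrm iy_\nu)\le C$ indices $i$. The sum of $O_{ij}^2$ over these $i$ thus has expectation at most $Cn$. By Cauchy–Schwarz in $j$, $E\sum p_i''^2\le Cn\|\beta\|^4$.

*Step 4: irregular indices.* Here $M$ may be large, but we show that this forces a large fluctuation. Let
$$H(\zeta)=\sum_{\lambda_l>\kappa}\frac{|\zeta|^2}{|\lambda_l-\zeta|^2},$$
and let $\theta_l(\zeta)$ be the terms of this sum divided by $H(\zeta)$. We claim that on (10), for irregular $i$ and $z\in B_i$,
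$$M^2\le16\bar R,\qquad\text{where }\bar R=\sum_{\lambda_l>\kappa}\theta_l(\hat\zeta)R_l^4+\frac1n\sum_kR_k'^4. \tag{13}$$

Suppose first that $h(\hat\zeta(z_i))=s_1$. By (4), $H(\hat\zeta)\ge(e^{-2}s_1-5s_0)/4\ge18s_0$. By (3) and (10),
$$\Im m\;H(\hat\zeta)\sum_l\theta_le^{-\varrho_l}\le\sum_{\lambda_l>\kappa}\Im g_l\le9s_0\,\Im m.$$
So $\sum\theta_l(1-e^{-\varrho_l})\ge1/2$, and $\sum\theta_lR_l\ge\sqrt M/2$.

Suppose instead that $|\hat\zeta(z_i)|=50\kappa$. As $|G_{kk}|^2=\Im G_{kk}/W_k$, Cauchy–Schwarz gives $|m|^2\le\Im m\sum_k1/W_k$. Hence, for large $C_0$,
$$\frac1n\sum_k\frac{\vartheta\,\Im m}{W_k}\ge\frac{\vartheta|m|^2}n\ge\frac{C_0}{2(50e)^2}\ge3,$$
and $n^{-1}\sum R_k'\ge\sqrt M$. In both cases Jensen's inequality gives (13).

Put $\tilde w_j=\beta_j^2+w_j$ and $\tilde w=\sum\tilde w_j$, so that $\beta_j^2|\zeta|^2/|\lambda_j-\zeta|^2\le4\tilde w_j$. From (3), (11) and (13),
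$$\Big(\sum_{i\text{ irregular}:\,z\in B_i}p_i\Big)^2\le CM^2\tilde w\sum_j\tilde w_jR_j^2\le C\tilde w^2\bar R^2+C\tilde w\sum_j\tilde w_jR_j^4 .$$
Also $\bar R^2\le2\sum\theta_lR_l^8+2n^{-1}\sum R_k'^8$, and the $\theta_l$ change by bounded factors over bounded distances. So (7) applies term by term. The irregular indices contribute at most
$$Cn\int_{(\partial\mathcal E)^{[3]}}\big(\|\beta\|^4+w^2\big)|\zeta|^{-2}d^2\zeta .$$
The domain is contained in the union of $\{2\kappa\le|\zeta|\le50e^3\kappa\}$ and $\{|\zeta|\ge2\kappa,\ e^{-6}s_1\le h\le e^6s_1\}$. By item 2 of Lemma 1, the integral of $|\zeta|^{-2}$ over it is bounded. Together with (12), this completes the proof. $\square$

Let $\rho_{ij}=\sqrt{\hat\lambda_i/\lambda_j}\,\langle v_j,\hat v_i\rangle$, so that $E\sum_i\rho_{ij}^2=1$. Then $d_j=1/E\sum_i\rho_{ij}^4$ is the effective number of sample components that carry the $j$th true one. Taking $\Theta=v_j$ gives the following.

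**Corollary 1.** *For every $\Gamma$, $j$ and $n$,*
$$c\,n\min\{1,\eta_j(Cn)^2/\lambda_j^2\}\le d_j\le C\,n\min\{1,\eta_j(cn)^2/\lambda_j^2\}.$$

## 3. Independence test, bootstrap calibration and prediction

### 3.1. Coordinate-free procedures

Call a procedure *coordinate-free* if it uses the curves only through their inner products. The three statistics of Section 1 and their bootstrap calibrations are of this kind, as are ridge regression and partial least squares. In finite dimension, averaging over the orthogonal group shows that this restriction is equivalent to taking the worst case over unknown eigenfunctions. Lower bounds for rotation-invariant learners appear in Ng (2004). Our procedures may depend on all the numbers $\lambda_j$ and $\beta_j^2$.

Write $\mathbf Y=(Y_1,\dots,Y_n)^T$, and define
$$I(s)=\inf_S\Big\{J_S(s)+\sum_{j\notin S}\beta_j^2\Big\},\qquad\delta(s)=\sum_{\lambda_j\le\kappa(s)}\beta_j^2\le\frac{\|\Theta\|^2\operatorname{tr}\Gamma}{2s\sigma^2},$$
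where $S$ ranges over all sets of indices. The function $I$ is non-decreasing and $\delta$ is non-increasing. In the proofs we rescale so that $\sigma=1$.

The next lemma uses the random-sign method of Ingster (1993). Here the signs are supplied by the sample eigenvectors.

**Lemma 5.** *The Kullback–Leibler divergence of the law of $(K,\mathbf Y)$ under $(\Gamma,\Theta,\sigma)$ from its law under $(\Gamma,0,\sigma)$ is at most $CnI(Cn)$.*

*Proof.* Let $O$ be an independent Haar orthogonal matrix, and let $D=\sum_i\pm u_iu_i^T$ with independent fair signs. Given the curves, $OD$ is again Haar, and $DKD^T=K$. Hence $(K,\mathbf Y)$ has the law of $(OKO^T,O(Df+\boldsymbol\varepsilon))$.

Condition on $O$ and the curves. By convexity, the divergence is at most the expected sum of the divergences of $\frac12\mathcal N(a_i,1)+\frac12\mathcal N(-a_i,1)$ from $\mathcal N(0,1)$. Each of these is at most $\min(a_i^2/2,\log\cosh a_i^2)\le\min(a_i^2,a_i^4)$.

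Split $a_i=a_i'+a_i''$ according to $j\in S$ or $j\notin S$. Then $\min(a_i^2,a_i^4)\le16(a_i'^4+a_i''^2)$. Apply Theorem 1 to the first term, and use $E\sum a_i''^2=n\sum_{j\notin S}\beta_j^2$. $\square$

**Lemma 6.** *Let $0<\|\beta\|\le1$. Either $I(cn)\le C\delta(cn)^2$, or else $n\ge4$ and there are a number $I_0\in[cI(cn),1]$ and a matrix $\Phi$ of the form (8) such that*
$$0\preceq\Phi\preceq\mathrm{Id},\quad\|\Phi\|_F^2\le nI_0,\quad\|\beta\|^2\operatorname{tr}\Phi\le c_1^2nI_0/8,\quad P(f^T\Phi f\ge c_1nI_0)\ge c_1. \tag{14}$$

*Proof.* Let $s=n/C_*$ and $s_0=\epsilon s$, with $\epsilon$ a small absolute constant, and put $\kappa=\kappa(s_0)$. Let $\mathcal A$ consist of the cells of level $s$ with $\lambda_A\ge3\kappa$. For these cells $\mathrm i\lambda_A\in\mathcal D(s)$, so $r_A\le\sqrt2\lambda_A$.

The boxes $\{|\Re\zeta-\lambda_A|\le r_A/8,\ r_A/4\le\Im\zeta\le r_A/2\}$, for $A\in\mathcal A$, are disjoint. On each of them $s\le h\le Cs$ and $2\kappa\le|\zeta|\le2\lambda_A$. Item 2 of Lemma 1 therefore gives $\sum_{\mathcal A}e_A\le C\epsilon\le1$.

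Take
$$\gamma_A=\min(1,\beta_A^2/e_A),\qquad I_0=\sum_{A\in\mathcal A}\gamma_A\beta_A^2 .$$
Lemma 4 gives the first, second and fourth parts of (14). It also gives $\operatorname{tr}\Phi\le n\sqrt{C\epsilon I_0}$, by Cauchy–Schwarz.

An index $j$ outside the cells of $\mathcal A$ has $\lambda_j\le4\kappa\le\kappa(s_0/16)$. Put $\delta=\delta(s_0/16)$. Separating the cells with $\gamma_A=1$ from the others, we find
$$\|\beta\|^2\le\delta+I_0+\Big(I_0\sum_{\mathcal A}e_A\Big)^{1/2}\le\delta+2\sqrt{I_0}.$$
Such an outside index also has $h(\lambda_j+\mathrm i\lambda_j)\ge h(4\mathrm i\kappa)/2\ge s_0/32$, that is, $\eta_j(s_0/32)\ge\lambda_j$. At level $s_0/32$, the bracket in (2) is therefore at most $5/2$ for all pairs involving $j$.

Let $S$ be the complement of the cells with $\gamma_A=1$. Applying (5) to the cells of $\mathcal A$ with $\gamma_A<1$, we obtain
$$I(s_0/32)\le C(I_0+\|\beta\|^4)\le C(I_0+\delta^2).$$
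If $\delta^2>I_0$, the first alternative holds. Otherwise $\|\beta\|^2\le3\sqrt{I_0}$, and the third part of (14) follows for small $\epsilon$. In this case $\mathcal A$ is not empty, which forces $s\ge1$ and $n\ge4$. $\square$

### 3.2. Testing procedure

For a matrix $0\preceq\Phi\preceq\mathrm{Id}$ computed from the curves, consider
$$T(\Phi)=n\,\frac{\mathbf Y^T\Phi^\circ\mathbf Y}{|\mathbf Y|^2},\qquad\Phi^\circ=\Phi-\frac{\operatorname{tr}\Phi}n\,\mathrm{Id}.$$
Let $T^*$ be its parametric bootstrap version, in which $\mathbf Y$ is replaced by a standard normal vector. Under $H_0$, $T$ and $T^*$ have the same conditional law, whatever $\Gamma$ and $\sigma$ are. The bound $P(\chi_n^2\le n/2)\le e^{-n/16}$ and Bernstein's inequality give
$$P^*(T^*\ge t)\le e^{-n/16}+\exp\{-c\min(t,t^2/\|\Phi\|_F^2)\}. \tag{15}$$

**Algorithm 1 (Bootstrap test).** Let $N_0$ be an absolute integer with $(1-c_1/2)^{N_0}\le0.1$.

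- *Step 1.* Form $N_0$ disjoint subsamples of size $\lfloor n/N_0\rfloor$.
- *Step 2.* In each, compute $\Phi$ as in Lemma 6, and then $T(\Phi)$.
- *Step 3.* In each, compute the bootstrap $p$-value $P^*(T^*\ge T)$.
- *Step 4.* Reject $H_0$ if some $p$-value is at most $\alpha/N_0$.

This test has level $\alpha$ for every covariance operator and every error variance, even if the weights were designed for the wrong ones.

**Theorem 2.** *Let $0<\|\beta\|\le1$ and $0<\alpha\le1/4$.*

1. *If a coordinate-free test has level $\alpha$ at $(\Gamma,0,\sigma)$ and power at least $1/2$ at $(\Gamma,\Theta,\sigma)$, then $nI(Cn)\ge c\log(1/\alpha)$.*
2. *If $\sigma$ is known and $nI(cn)\ge C\log(1/\alpha)$, some coordinate-free test has level $\alpha$ for every covariance operator and power at least $0.9$ at $(\Gamma,\Theta,\sigma)$.*
3. *If $nI(cn)\ge C\log(1/\alpha)$ and $I(cn)\ge C\delta(cn)^2$, Algorithm 1 has power at least $0.9$.*

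*In particular, for known $\sigma$ the smallest sufficient sample size is within absolute factors of*
$$\inf\{s>0:sI(s)\ge\log(1/\alpha)\}.$$

*Proof.* A test as in item 1 forces a divergence of at least $-\frac12\log\{4\alpha(1-\alpha)\}\ge c\log(1/\alpha)$. So item 1 follows from Lemma 5.

For the other items, let $n$ denote the size of a subsample, which only changes the constants. Suppose that (14) holds. Given the curves, $\mathbf Y^T\Phi^\circ\mathbf Y$ has mean $f^T\Phi f-|f|^2\operatorname{tr}\Phi/n$ and variance
$$2\|\Phi^\circ\|_F^2+4|\Phi^\circ f|^2\le2nI_0+8f^T\Phi f+8|f|^2\operatorname{tr}\Phi/n .$$
When $f^T\Phi f\ge c_1nI_0$ and $|f|^2\le2n\|\beta\|^2$, the mean is at least $\frac34f^T\Phi f$ and the variance is at most $Cf^T\Phi f$. The bounds $|f|^2\le2n\|\beta\|^2$ and $|\mathbf Y|^2\le4n$ fail with probability at most $C/n$. As $nI_0\ge C$, Chebyshev's inequality gives
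$$P\big(T\ge c_1nI_0/8\big)\ge c_1/2. \tag{16}$$
On this event, (15) bounds the $p$-value by $2e^{-cnI_0}\le\alpha/N_0$. Independence of the subsamples then gives power $0.9$. This proves item 3, whose second hypothesis excludes the first alternative of Lemma 6.

For item 2, it remains to treat that alternative. It implies $n\|\beta\|^4\ge C\log(1/\alpha)$. Since $|\mathbf Y|^2\sim(1+\|\beta\|^2)\chi_n^2$, the test that rejects when $|\mathbf Y|^2>n(1+\|\beta\|^2/2)$ has both error probabilities at most $\exp(-cn\|\beta\|^4)$. $\square$

The weights in Algorithm 1 are adapted to the alternative. A version without tuning replaces the truncation level $k_n$ by a scan. In each subsample, compute the $p$-value of $T(\Pi)$ for every projection $\Pi=\sum_{i_1\le i\le i_2}u_iu_i^T$ on consecutive sample components. Reject if one of them is at most $\alpha/(N_0n^2)$.

**Corollary 2.** *The scan test has level $\alpha$ for all $\Gamma$ and $\sigma$. Suppose $\Theta$ is proportional to some $v_j$ with $\lambda_j>\kappa(cn)$, and $0<\|\beta\|\le1$. Then its power is at least $0.9$ whenever $nI(cn)\ge C\log(n/\alpha)$.*

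*Proof.* The level follows from Bonferroni's inequality. For the power, note that $\delta(cn)=0$, so Lemma 6 provides $\Phi=\gamma_A\varphi_A(K)$ for a single cell $A$. Write $\varphi_A(K)=\int_0^1\Pi_t\,dt$, where $\Pi_t=\mathbf 1\{\varphi_A(K)>t\}$ is zero or one of the scanned projections. We have $\int_0^1\operatorname{tr}\Pi_t\,dt\le ne_A$, and $T$ is linear in $\Phi$. So on the event in (16), some $t$ satisfies
$$T(\Pi_t)\ge\frac{c_1}{16}\,n\beta_A^2\Big(1+\frac{\operatorname{tr}\Pi_t}{ne_A}\Big).$$
By (15), its $p$-value is at most $2\exp\{-cn\min(\beta_A^2,\beta_A^4/e_A)\}=2e^{-cnI_0}$. Conclude as before. $\square$

### 3.3. Prediction

A coordinate-free predictor $\hat Y$ of $Y_{n+1}$ is a function of $Y_1,\dots,Y_n$ and the Gram matrix of $X_1,\dots,X_{n+1}$. It need not be linear. Let $\mathcal R_n^2$ be the supremum of
$$1-E(Y_{n+1}-\hat Y)^2/\operatorname{Var}(Y)$$
over all such predictors.

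**Theorem 3.** *If $0<\|\beta\|\le1$, then for every $\Gamma$ and $n$,*
$$c\,I(cn)-C\delta(cn)^2\le\mathcal R_n^2\le C\,I(Cn).$$

*Proof.* For the upper bound, take $2n$ observations. The $Y_k$ are independent, so the mutual information between $K$ and $\mathbf Y$ is the sum over $k$ of the mutual informations between $Y_k$ and $(K,Y_1,\dots,Y_{k-1})$. For $k>n$, the Gaussian maximum entropy inequality bounds the $k$th term below by $-\frac12\log(1-\mathcal R_n^2)\ge\mathcal R_n^2/2$. Mutual information is at most the divergence from any product law, so Lemma 5 applies.

For the lower bound, relabel so that there are $n$ curves in all, the new one included. As $\mathcal R^2\ge0$, we may assume (14). Put $F=E(f^T\Phi f)\ge c_1^2nI_0$. By orthogonal invariance and the fourth moments of a uniform unit vector,
$$E\sum_k\Phi_{kk}f_k^2=\frac{E(|f|^2\operatorname{tr}\Phi)+2F}{n+2}\le\frac F2.$$
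Let $\Psi$ be $\Phi$ with its diagonal set to zero. Then
$$E(\mathbf Y^T\Psi\mathbf Y)\ge F/2,\qquad E|\Psi\mathbf Y|^2\le3F+nI_0\le CF.$$
For a small absolute $\gamma>0$, this gives $E|\mathbf Y|^2-E|\mathbf Y-\gamma\Psi\mathbf Y|^2\ge cnI_0$. The coordinates are exchangeable, and $\gamma(\Psi\mathbf Y)_n$ does not use $Y_n$. It is thus a coordinate-free predictor that lowers the mean squared error by at least $cI_0$. Finally, $\operatorname{Var}(Y)\le2$. $\square$

**Remark 1.** Apart from the remainder $\delta^2$, Theorems 2 and 3 identify testing with prediction. A slope can be detected at level $\alpha$ exactly when, up to constants, the response can be predicted with out-of-sample $R^2$ at least $\log(1/\alpha)/n$.

## 4. Examples

### 4.1. Brownian motion

For the design simulated by González-Manteiga, González-Rodríguez, Martínez-Calvo, and García-Portugués (2012), $\lambda_j=\{(j-1/2)\pi\}^{-2}$. For $0<t\le1$,
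$$h(\lambda_j+\mathrm it\lambda_j)\asymp j+\sum_{|l-j|\le j/2}\frac1{(l-j)^2/j^2+t^2}\asymp t^{-2}+j/t .$$
Corollary 1 then gives, for all $j$ and $n$,
$$d_j\asymp\min\{n,\ 1+j^2/n\}.$$
So a population component occupies a bounded number of sample components if, and only if, $j=O(\sqrt n)$. It is spread over a fixed fraction of them once $j$ is of order $n$.

If $\Theta$ is proportional to $v_j$, then $I(s)=\min\{\beta_j^2,J(s)\}$. For $\beta_j^2\le1$, a fixed level and known $\sigma$, the optimal sample size has the following order.

| Range of $j$ | Sample size |
|---|---|
| $j^2\beta_j^2\le1$ | $\beta_j^{-2}$ |
| $j^2\beta_j^2\ge1\ge j\beta_j^4$ | $(j/\beta_j^2)^{2/3}$ |
| $j\beta_j^4\ge1$ | $\beta_j^{-4}$ |

For comparison, the guarantee of Hilgert, Mas, and Verzelen (2013) for a test on the first $j$ components requires order $\sqrt j/\beta_j^2$ observations. For $j\le cn$, Theorem 3 gives $\mathcal R_n^2\asymp\beta_j^2\min(1,n\beta_j^2/d_j)$.

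### 4.2. A spike above a flat spectrum

Let $\lambda_1\ge2$ and $\lambda_2=\dots=\lambda_{p+1}=1$. Then
$$h(\lambda_1+\mathrm i\eta)=\frac{\lambda_1^2}{\eta^2}+\frac p{(\lambda_1-1)^2+\eta^2}.$$
Corollary 1 gives $d_1\asymp1$ when $\lambda_1\ge C\sqrt{p/n}$, and $d_1\asymp n$ when $\lambda_1\le c\sqrt{p/n}$. Up to the constant in the threshold, this is the transition described by Baik, Ben Arous, and Péché (2005) and Paul (2007), here for any ratio $p/n$.

## 5. Final comments

The scalar equation in (2) gives the resolution of FPCA at each point of any spectrum. The best weighting of the sample components follows from it: a cell receives the weight $\min(1,\beta_A^2/e_A)$, placed on its window. Up to constants and the stated remainder, no coordinate-free procedure does better, however nonlinear it is.

The results have limitations. They assume Gaussian data, and Theorems 2 and 3 assume that the signal variance does not exceed the error variance. The constants are far from sharp. For prediction, and for testing with unknown variance, our bounds need not match when $\delta^2$ dominates, that is, when enough signal lies below $\kappa(cn)$. A test without tuning is shown to be nearly optimal only for the slopes in Corollary 2. Finally, a functional response brings in a second unknown eigenbasis, and we have not treated that case.
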